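# A Fully Efficient Rank-based Screening Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based screening needs no moment conditions, but how much information must it give up? We show that in ultrahigh dimensions the loss can be made negligible, uniformly over all distributions with a monotone likelihood ratio. Their marginals are arbitrary, and neither smoothness nor a joint density is assumed. At level $e^{-t}$, where $t$ is essentially the logarithm of the dimension, one distribution-free statistic detects from $(1+\varepsilon)n$ observations every such dependence that a test tailored to it can detect from $n$. The exact boundary is $nI_n=t$, where $I_n$ is a truncated mutual information. For $t\to\infty$ with $t=o(n)$, this uniform efficiency is possible if and only if $t/\log^2n\to\infty$. In contrast, screening by indicator correlation or Kendall's $\tau$ can miss information of order $n^{-1/2}$. We also reach the exact boundary for bounded monotone effects in heavy-tailed noise, and for screening given a continuous exposure.

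## 1 Introduction

Sure independence screening (Fan and Lv (2008)) reduces a very large set of covariates by examining each one's association with the response. Rank utilities such as Kendall's $\tau$ (Li et al. (2012)) protect this step against heavy tails. Xia (2021) proposed RC-SIS, which averages the squared correlation of $1\{X_j\le x\}$ and $1\{Y\le y\}$ over the sample, together with a version adjusted for an exposure. The motivation was efficiency: one pair of quantiles wastes information, and standardizing the indicators should help in the tails. This raises the question studied here. Can one robust screener use all the information in the data without knowing the form of the dependence?

Classical theory gives answers one alternative, or one smooth direction, at a time; see Chernoff and Savage (1958) and Hájek (1962, 1974). Hoeffding (1965) established the optimality of the multinomial likelihood ratio test at small levels. Closest in spirit are Inglot and Ledwina (1996), who showed that data-driven goodness-of-fit tests can match Neyman–Pearson tests as the level tends to zero. Kallenberg and Ledwina (1999) built rank tests of independence of this type. Screening calls for uniformity, since many covariates, each with its own form of dependence, must be retained together.

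The recent literature gives minimax rates instead. Han, Chen and Liu (2017) and Drton, Han and Shi (2020) proved rate optimality of rank tests against Gaussian copulas. Berrett, Kontoyiannis and Samworth (2021) treated smoothness classes. Arias-Castro, Huang and Verzelen (2020) used rank differences to reach part of the detection boundary for a sparse Gaussian mixture. To our knowledge, full efficiency uniformly over all monotone likelihood ratio alternatives has not been obtained.

This paper makes three contributions. First, we construct a rank screener with that property. The key fact is that a fixed grid of quantiles, equally spaced on the logit scale, keeps almost all the information in any such distribution when the dependence is weak. The only exception is an extreme region, where rank differences recover what the grid loses. Second, we determine exactly how large the dimension must be for uniform efficiency, and show that RC-SIS and Kendall's $\tau$ can lose a power of $n$. Third, we obtain the exact boundary given a continuous exposure, without a location model.

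Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Screening Based on Logit-grid Information (LI-SIS)

Let $P$ be the law of $(X,Y)$ and $Q$ the product of its marginals. Define

$$I_n(P)=\sup_w\{E_P\log w-E_Q(w-1)\},\tag{1}$$

where $w$ ranges over measurable functions with $\inf w>0$ and $w\le n$. Put

$$\psi(x)=x\log x-x+1,\qquad \psi_n(x)=x\log(x\wedge n)-(x\wedge n)+1.$$

Let $f$ be the density of the part of $P$ that is absolutely continuous with respect to $Q$, and let $s$ be the singular mass. Pointwise maximization gives $I_n(P)=\int\psi_n(f)\,dQ+s\log n$. Thus $I_n(P)$ is the mutual information $I(P)$ whenever $dP/dQ\le n$.

Let $(R_i,S_i)$ be the ranks of $n$ independent observations of $(X,Y)$, with ties broken independently at random. Fix $\eta\in(0,1/10]$ and put

$$\theta(x)=\frac{e^x}{1+e^x},\qquad r_a=\lfloor n\theta(a\eta)\rfloor,\qquad \nu_a=r_{a+1}-r_a.$$

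Let $N_{ab}$ count the rank pairs in $(r_a,r_{a+1}]\times(r_b,r_{b+1}]$, and let $E_{ab}=\nu_a\nu_b/n$. For an integer $1\le\ell\le\eta^{-1}\log n$, call an observation *outer* if its rank pair lies outside $(r_{-\ell},r_\ell]^2$. With $\kappa=8+2\log(1/\eta)$, define

$$G_\ell=\sum_{-\ell\le a,b<\ell}E_{ab}\,\psi\Big(\frac{N_{ab}}{E_{ab}}\Big),\qquad 
T_\ell=G_\ell+\sum_{i\text{ outer}}\Big(\log\frac{n}{1+|R_i-S_i|}-\kappa\Big).\tag{2}$$

Cells with $E_{ab}=0$ are omitted. Let $T$ be the maximum of $T_\ell$ over $\ell$ and over the two orientations $S_i$ and $n+1-S_i$. Set $T=0$ for $n\le2$.

The table is determined by the indicator covariances of Xia (2021) at the grid quantiles. Likelihood ratio statistics of rank partitions appear in Heller et al. (2016), and rank differences in Arias-Castro, Huang and Verzelen (2020). For fixed $\eta$, computing $T$ takes $O(n\log n)$ operations.

Write $T^{(j)}$ for the statistic of $(X_j,Y)$, $1\le j\le p$. LI-SIS selects

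$$\widehat{\mathcal M}=\{j:T^{(j)}>(1+3\eta)t\}.\tag{3}$$

Here $e^{-t}$ is the permitted probability of selecting a covariate independent of $Y$. The choice $t=\log(p/d)$ allows $d$ such selections on average.

### 2.2 Screening Given an Exposure (CLI-SIS)

For an exposure $Z\in[0,1]$, divide $[0,1]$ into $H=\lceil n^{1/3}\rceil$ equal strata. Compute $T$ within each stratum and add the results. CLI-SIS applies (3) to this sum.

## 3 Theoretical Results

We write $a_n\ll b_n$ for $a_n/b_n\to0$.

### 3.1 Null Distribution

**Theorem 3.1.** *If $X$ and $Y$ are independent, the law of $T$ does not depend on their marginals, and*
$$E\exp\{(1-\eta)T\}\le\exp(C_\eta\log^2n).$$

### 3.2 Sure Screening Property for LI-SIS

Call $P$ totally positive of order two (TP2) if
$$P(B_1\times B_1')P(B_2\times B_2')\ge P(B_1\times B_2')P(B_2\times B_1')$$
for all intervals $B_1<B_2$ and $B_1'<B_2'$. Either of the following conditions will suffice.

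(C1) The law of $(X,Y)$ or of $(X,-Y)$ is TP2.

(C2) $Y=g(X)+e$, where $g$ is monotone, $|g|\le B$, and $e$ is independent of $X$ with a positive density $q$. The first two derivatives of $\log q$ are bounded. Both $B$ and $q$ are fixed.

*Remark 1* Condition (C1) holds for any law of $X$ when the conditional laws of $Y$ have a monotone likelihood ratio. Examples are logistic and Poisson models with any monotone effect, and models $Y=\tau(g(X)+e)$ with monotone $\tau,g$ and log-concave noise. Suppose each $X_j$ is a monotone function of coordinate $W_j$ of a Gaussian vector, and $Y=\tau(\beta^TW+e)$ with such $\tau$ and $e$. Then every pair $(X_j,Y)$ satisfies (C1). Discrete, heavy-tailed and singular laws are allowed. Condition (C2) adds Cauchy and Student noise.

**Theorem 3.2.** *(Ranks Retain the Information) Let $\varepsilon\in(0,1)$. For all sufficiently small $\eta$ and every $A\ge1$, there are $c',C',n_0>0$ such that, for all $n\ge n_0$ and all $P$ satisfying (C1) or (C2),*
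$$P\big\{T\ge(1-\varepsilon)\,n\min(I_n(P),c')-C'\log^2n\big\}\ge1-n^{-A}.$$
*Under (C1), it suffices that $C\sqrt\eta\log(1/\eta)\le\varepsilon$ for an absolute constant $C$.*

**Theorem 3.3.** *(Sure Screening Property) Let $\log^2n\ll t\ll n$, fix $\varepsilon\in(0,1)$ and $A\ge1$, and let $\eta$ be sufficiently small. Suppose that $|\mathcal M_*|\le n^A$ and that, for each $j\in\mathcal M_*$, the law $P_j$ of $(X_j,Y)$ satisfies (C1) or (C2) and*
$$nI_n(P_j)\ge(1+\varepsilon)t.$$
*Then, for large $n$:*

*(i) $P(\mathcal M_*\subset\widehat{\mathcal M})\ge1-1/n$;*

*(ii) each covariate independent of $Y$ is selected with probability at most $e^{-t}$;*

*(iii) if every covariate outside $\mathcal M_*$ is independent of $Y$ and $t=\log(np)$, then $P(\widehat{\mathcal M}=\mathcal M_*)\ge1-2/n$.*

### 3.3 Optimality

A test has level $e^{-t}$ if it rejects with probability at most $e^{-t}$ under every product law. Any marginal screening rule with property (ii) is such a test. The test may be designed with full knowledge of the alternative.

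**Theorem 3.4.** *(Oracle Bound) Let $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$. If any law $P$ satisfies $nI_n(P)\le(1-\varepsilon)t$, every test of level $e^{-t}$ has power at most $C\log n/(\varepsilon^2t)$ against $P$. If $dP/dQ\le n$, the level need only hold at $Q$.*

**Corollary 3.1.** *(Uniform Full Efficiency) Let $\log^2n\ll t\ll n$, fix $\varepsilon\in(0,1)$ and $A\ge1$, and let $\eta$ be sufficiently small. For large $n$, the following holds simultaneously for all $P$ satisfying (C1) or (C2). If some test of level $e^{-t}$ has power at least $\varepsilon$ from $n$ observations, then (3) has power at least $1-n^{-A}$ from $\lceil(1+\varepsilon)n\rceil$ observations.*

The requirement $t\gg\log^2n$ cannot be weakened for any method.

**Theorem 3.5.** *Let $t\to\infty$, and take any sequence of tests of level $e^{-t}$ at the uniform law on $[0,1]^2$. In each case below there are TP2 copulas, with densities tending uniformly to one, against which the power tends to zero.*

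*(i) If $t\le B\log^2n$, they can be chosen with $nI\ge(1+\delta)t$, where $\delta=\delta(B)>0$.*

*(ii) If $t\ll\log^2n$, they can be chosen with $nI\ge c\sqrt t\log n\gg t$.*

*Remark 2* For these alternatives, Chebyshev's inequality shows that the Neyman–Pearson test succeeds with $(1+o(1))t/I$ observations. Not knowing the dependence therefore costs an unbounded factor when $t\ll\log^2n$, and asymptotically nothing when $\log^2n\ll t\ll n$. The latter range contains every dimension $p=\exp(n^a)$ with $0<a<1$.

**Proposition 3.1.** *Let $\log^5n\ll t\ll n$. There are TP2 copulas with density at most $2$ and $nI\asymp\sqrt n$ against which thresholding the RC-SIS utility, or the absolute value of Kendall's $\tau$, at level $e^{-t}$ has power tending to zero.*

LI-SIS detects these copulas throughout $\log^5n\ll t\ll\sqrt n$.

### 3.4 Sure Screening Property for CLI-SIS

Let $P_z$ be the law of $(X_j,Y)$ given $Z=z$. The constants below do not depend on $j$ or $n$.

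(C3) The density of $Z$ on $[0,1]$ is bounded away from zero and infinity, and $P_z\le e^{\Lambda|z-z'|}P_{z'}$ for all $z,z'$.

(C4) Each $P_z$ satisfies (C1) and has density at most $B$ with respect to the product of its marginals.

**Theorem 3.6.** *Assume (C3) and $n^{1/3}\log^2n\ll t\ll n$. Fix $\varepsilon\in(0,1)$ and $A\ge1$, and let $\eta$ be sufficiently small. For large $n$:*

*(i) if $X_j$ and $Y$ are independent given $Z$, CLI-SIS selects $j$ with probability at most $e^{-t}$;*

*(ii) under (C4), if $nI(X_j;Y|Z)\ge(1+\varepsilon)t$, it selects $j$ with probability at least $1-n^{-A}$;*

*(iii) under (C4), if $nI(X_j;Y|Z)\le(1-\varepsilon)t$, the power tends to zero for every test of level $e^{-t}$ at the conditionally independent law with the same $(X_j,Z)$ and $(Y,Z)$ marginals.*

*Remark 3* The exposure may change the locations, scales and shapes of both variables, and even the sign of their dependence.

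## 4 Extensions and Concluding Remarks

For monotone likelihood ratio dependence in ultrahigh dimensions, a distribution-free screener can match the best test for each individual alternative. The results are asymptotic. We have not optimized the constants or studied finite-sample performance. Like every marginal method, LI-SIS cannot find a covariate that is marginally independent of the response.

Two extensions remain open. One is to allow unbounded effects in (C2). The other is to find the smallest dimension at which full efficiency is possible given a continuous exposure.

## Appendix: Proofs

Constants $c,C$ are absolute, except that under (C2) they may depend on $q$ and $B$. Constants $c',C'$ may also depend on $\eta$, $A$ and the constants in (C3)–(C4). We take $n$ large in terms of these quantities only.

**Proof of Theorem 3.1** The ranks form a uniform random permutation. Put $\lambda=1-\eta$, fix $\ell$, and let $m=n-(r_\ell-r_{-\ell})$.

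Condition on the set of outer rank pairs. Its size $k$ lies in $[m,2m]$. The other $n'=n-k$ pairs form a uniform bijection between the remaining rows and columns. Their table therefore has the law of independent Poisson variables with means $E_{ab}$, conditioned on the row and column totals.

The Poisson probability of these totals is a product of three factors. The first is the Poisson probability of $n'$ at mean $\mu=(n-m)^2/n$. If $n'\le\mu$, then $\mu\psi(n'/\mu)\le\mu-n'\le m$. Otherwise,
$$\mu\psi(n'/\mu)\le(n-m)\log\frac n{n-m}\le m.$$
By Stirling's bound, the first factor is at least $e^{-m-1}/(n+1)$.

The other two factors are multinomial. Each row or column total is at most the corresponding $\nu_a$. The method of types bounds each factor below by
$$(n+1)^{-2\ell}\exp\Big(-n'\log\frac{n-m}{n'}\Big)\ge(n+1)^{-2\ell}e^{-(k-m)}.$$

For a Poisson variable $N$ with any mean $\mu$, Chernoff's bound gives $P\{\mu\psi(N/\mu)\ge x\}\le2e^{-x}$, so $Ee^{\lambda\mu\psi(N/\mu)}\le2/\eta$. Consequently,
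$$E(e^{\lambda G_\ell}\mid\text{outer pairs})\le e^{2k+1}(n+1)^{4\ell+1}(2/\eta)^{4\ell^2}\le e^{2k+C'\log^2n}.$$

A given set of outer pairs has probability $(n-k)!/n!\le(e/n)^k$. Hence
$$Ee^{\lambda T_\ell}\le e^{C'\log^2n}\sum_{\text{outer sets}}\ \prod_{(r,s)}\frac{e^{3-\lambda\kappa}}n\Big(\frac n{1+|r-s|}\Big)^\lambda.$$
As a matrix in $(r,s)$, the last factor has row and column sums at most $2e^{3-\lambda\kappa}/\eta\le1$. Every outer set arises by choosing a column for each outer row, and then a row for each unused outer column. The sum is thus at most one. Summing over $\ell$ and both orientations finishes the proof. $\square$

**Reduction to copulas.** Let $(U,V)$ be the randomized probability transforms of $X$ and $Y$. They have uniform marginals and produce the randomized ranks. They also have the same $I_n$, since the transformation maps $Q$ to the uniform law and $(X,Y)$ can be recovered from $(U,V)$.

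TP2 is preserved. Indeed, the function $P(U\in B_1|X=x)$ is a nonnegative combination of indicators of an open interval and its endpoints. For $B_1<B_2$, the corresponding pieces are ordered or identical. The same holds for $V$, and the TP2 determinant is multilinear in the four pieces.

Now average the copula over dyadic squares of shrinking side. Each average has a TP2 step density. The laws of the ranks converge, because the ranks can be coupled to agree unless two observations share a dyadic row or column. The values of $I_n$ converge by (1), since $w$ can be approximated by dyadic step functions in $L^1(P+Q)$. As $T$ takes finitely many values, it suffices under (C1) to prove Theorem 3.2 for TP2 step densities.

For a bounded copula density $f$ and an interval $\Delta$, put
$$f_\Delta(v)=\frac1{|\Delta|}\int_\Delta f(u,v)\,du,\qquad 
\operatorname{gap}(\Delta)=\int_\Delta\!\int_0^1\{\psi(f)-\psi(f_\Delta)\}\,dv\,du.$$
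This is the information lost by merging the rows in $\Delta$. Also put
$$\rho(u,u')=\int\sqrt{f(u,v)f(u',v)}\,dv,\qquad D([u,u'])=-\log\rho(u,u'),$$
$$h(u)=\int\big(\sqrt{f(u,v)}-1\big)^2dv,\qquad W_j=[\theta(j-1),\theta(j+1)].$$
Since $\psi_n(x)\ge(\sqrt x-1)^2$, we have $\int h\le I_n$.

**Lemma A.1.** *Let $f$ be a TP2 step density with uniform marginals, and let $M\ge1$.*

*(a) $D$ is nonnegative and superadditive over adjacent intervals.*

*(b) $\operatorname{gap}(\Delta)\le4|\Delta|D(\Delta)$.*

*(c) If $D(W_j)\le M$, then $e^{-|j|}D(W_j)\le CM\int_{\theta(j-2)}^{\theta(j+2)}h$.*

*(d) If $D([u_1,u_2])>M$, there is $v_0\le u_2+e^{-M}$ with $P(U\le u_1,V\le v_0)\ge(1-e^{-M})u_1$.*

*(e) Both $P(U>u,V<v)$ and $P(U<u,V>v)$ are at most $1/f(u,v)$.*

**Proof of Lemma A.1** (a) We use the composition formula of Karlin (1968). For $u_1<u_2<u_3$, the quantity
$$\rho(u_1,u_2)\rho(u_2,u_3)-\rho(u_1,u_3)\rho(u_2,u_2)$$
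is the integral over $v<v'$ of a product of two nonnegative $2\times2$ minors of $\sqrt f$. Also $\rho\le1$ and $\rho(u_2,u_2)=1$.

(b) Split $\Delta$ into halves $\Delta'$ and $\Delta''$. From $\log x\le x-1$,
$$\frac{\psi(x)+\psi(y)}2-\psi\Big(\frac{x+y}2\Big)\le\frac{(x-y)^2}{2(x+y)}\le(\sqrt x-\sqrt y)^2.$$
Joint convexity and (a) give $\int(\sqrt{f_{\Delta'}}-\sqrt{f_{\Delta''}})^2\le2D(\Delta)$. Therefore
$$\operatorname{gap}(\Delta)\le\operatorname{gap}(\Delta')+\operatorname{gap}(\Delta'')+2|\Delta|D(\Delta).$$
Iterate. By (a), generation $k\ge0$ contributes at most $2^{1-k}|\Delta|D(\Delta)$. The remainder tends to zero because $f$ is a step function.

(c) For $u\in[\theta(j-2),\theta(j-1)]$ and $u'\in[\theta(j+1),\theta(j+2)]$,
$$\frac{D(W_j)}{2M}\le1-e^{-D(W_j)}\le1-\rho(u,u')\le h(u)+h(u').$$
Average over these two intervals, whose lengths are of order $e^{-|j|}$.

(d) By TP2, $f(u_1,\cdot)-f(u_2,\cdot)$ changes sign at most once, from positive to negative. At the crossing point $v_0$,
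$$P(V\le v_0|u_1)-P(V\le v_0|u_2)\ge1-\rho(u_1,u_2)>1-e^{-M}.$$
Integrating the TP2 inequality shows that $P(V\le v_0|u)$ is nonincreasing in $u$. It is thus at least $1-e^{-M}$ for $u\le u_1$, and at most $e^{-M}$ for $u\ge u_2$. Both claims follow, using $v_0=P(V\le v_0)$.

(e) Integrate $f(u,v)f(u',v')\le f(u,v')f(u',v)$ over $(u',v')$ in either quadrant. The right side integrates to at most one. $\square$

The next lemma passes from population quantiles to ranks. It does not use TP2.

Put $\mathcal S_\ell=(\theta(-\ell\eta),\theta(\ell\eta)]^2$. Call a grid $z=(u_a,v_a)_{|a|\le\ell}$ *admissible* if the logits of $u_a$ and $v_a$ lie within $\eta/3$ of $a\eta$. Let $\mathcal R_z$ be the rectangle it covers, and $f^z$ the cell average of $f$. Let $\gamma_\ell$ be the supremum, over admissible grids, of the sum of the gaps of all row and column bins. Column gaps are defined by exchanging coordinates.

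With $K=e^{1/\eta}$, define
$$\psi^{\rm lo}(x)=\max_{1/K\le w\le K}(x\log w-w+1),\qquad \psi^{\rm hi}(x)=x\log_+(x/K)-(x-K)_+.$$
These functions are nonnegative and convex, and so is $\psi-\psi^{\rm lo}-\psi^{\rm hi}$. The last function vanishes on $[1/K,\infty)$. On $[0,1/K]$ we have $\psi\le1$ and $\psi^{\rm lo}\ge1-\eta$. Hence $\psi^{\rm lo}+\psi^{\rm hi}\ge(1-\eta)\psi$.

**Lemma A.2.** *There is $C_0=C_0(\eta,A)$ with the following property. Let $f$ be a bounded copula density and let $n\theta(-\ell\eta)\ge C_0\log n$. With probability $1-O(n^{-A-1})$, the rank table is the table of an admissible grid $z$, and*
$$G_\ell\ge(1-2\eta)\,n\int_{\mathcal R_z}\psi^{\rm lo}(f^z)-C'\log^2n,\tag{A.1}$$
$$G_\ell\ge n\int_{\mathcal S_{\ell-1}}\psi_n(f)-2n\gamma_\ell-C\eta nI_n-C'\log^2n.\tag{A.2}$$
*No constant depends on $\sup f$.*

**Proof of Lemma A.2** For any positive weights,
$$G_\ell\ge\sum_{a,b}\{N_{ab}\log w_{ab}-E_{ab}(w_{ab}-1)\}.\tag{A.3}$$
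Each probabilistic assertion below fails with probability $O(n^{-A-1})$.

**Step 1** (the random grid). Apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$, and sandwich the other intervals between these. Then every interval $\Delta$, containing $N_\Delta$ of the $U_i$, satisfies
$$|N_\Delta-n|\Delta||\le C_A\big(\sqrt{N_\Delta\log n}+\log n\big).\tag{A.4}$$
The same holds for the $V_i$. Moreover, all spacings between observations exceed $n^{-A-4}$. We can therefore choose $u_a,v_a\in n^{-A-4}\mathbb Z$ separating the order statistics of ranks $r_a$ and $r_a+1$.

For large $C_0$, (A.4) shows that this grid is admissible. It also gives $\nu_a=n(u_{a+1}-u_a)(1+x_a)$ with $|x_a|\le1$ and $n(u_{a+1}-u_a)x_a^2\le C'\log n$, and likewise for columns. Writing $Q_{ab}$ for the cell areas, we get
$$\sum_{a,b}\frac{(E_{ab}-nQ_{ab})^2}{nQ_{ab}}\le C'\log^2n.\tag{A.5}$$

**Step 2** (moderate density ratios). For a fixed admissible $z$, let $w$ be $f^z$ clipped to $[1/K,K]$ on $\mathcal R_z$, and $1$ elsewhere. Put
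$$L_z=n\int_{\mathcal R_z}\psi^{\rm lo}(f^z)=n\{E_P\log w-E_Q(w-1)\}.$$
The function $\psi^{\rm lo}$ vanishes only at $1$, is of quadratic order there, and grows linearly at infinity. Thus
$$nE_P\log^2w+nE_Q(w-1)^2\le C'L_z.$$
There are at most $\exp(C'\log^2n)$ grids on the mesh of Step 1. Bernstein's inequality gives, simultaneously for all of them,
$$\sum_i\log w(U_i,V_i)-nE_Q(w-1)\ge(1-\eta)L_z-C'\log^2n.$$
For the realized grid, (A.5) and Cauchy–Schwarz give
$$\Big|\sum_{a,b}(E_{ab}-nQ_{ab})(w_{ab}-1)\Big|\le\eta L_z+C'\log^2n.$$
With (A.3), this proves (A.1).

**Step 3** (large density ratios). Let $f^\circ$ be the cell average on the deterministic grid $\theta(a\eta)$. Put $\omega=\max(1,f^\circ/K)$ on $\mathcal S_{\ell-1}$, and $\omega=1$ elsewhere. Let $\omega^*_{ab}$ be the maximum of $\omega_{a'b'}$ over $|a-a'|\le1$ and $|b-b'|\le1$. Use the weights $w_{ab}\omega^*_{ab}$ in (A.3).

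By admissibility, an observation in $\mathcal S_{\ell-1}$ has a rank cell equal or adjacent to its deterministic cell. The first term of (A.3) therefore increases by at least $\sum_i\log\omega(U_i,V_i)$.

For independent variables $\xi_i\in[0,\log n]$, the lower Chernoff bound gives
$$\sum\xi_i\ge(1-\eta)\sum E\xi_i-C'\log^2n.\tag{A.6}$$
Here $f^\circ\le n$, because the marginals are uniform and the cell sides are at least $1/n$. So the increase is at least
$$(1-\eta)\,n\int_{\mathcal S_{\ell-1}}\psi^{\rm hi}(f^\circ)-C'\log^2n.$$
Neighboring cells have comparable areas. The subtracted term of (A.3) thus increases by at most
$$CKn\int(\omega-1)\le Cn\int(f-K)_+\le C\eta nI_n.$$
We used Jensen's inequality and $\psi_n(x)\ge(x-K)_+\log K$.

**Step 4** (removing the averages). Let $\mathsf A$ and $\mathsf B$ average over row and column bins. On $\mathcal R_z$, the log-sum inequality gives
$$\int\{\psi(\mathsf Af)-\psi(\mathsf A\mathsf Bf)\}\le\int\{\psi(f)-\psi(\mathsf Bf)\}.$$
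Hence cell averaging lowers $\int\psi(f)$ by at most $\gamma_\ell$. The same bound holds for $\psi^{\rm lo}$ and $\psi^{\rm hi}$ on any union of cells, since their differences from $\psi$ are convex. Combine Steps 2 and 3, and use $\mathcal R_z\supset\mathcal S_{\ell-1}$ and $\psi^{\rm lo}+\psi^{\rm hi}\ge(1-\eta)\psi_n$. This proves (A.2). $\square$

**Proof of Theorem 3.2** Let $\ell_0$ be the largest integer with $n\theta(-\ell_0\eta)\ge C_0\log n$. At $\ell_0$ there are $O(\log n)$ outer observations, each contributing at least $-\kappa$. Therefore
$$T\ge G_{\ell_0}-C'\log n.\tag{A.7}$$
Assign each bin of an admissible grid to $W_j$, where $j$ is an integer nearest to the bin's logit midpoint. The bin lies in $W_j$ and has length at most $C\eta e^{-|j|}$.

First let $f$ be a TP2 step density, and put $M=\eta^{-1/2}$. Let $j_*$ be the smallest $|j|$ for which $D(W_j)>M$ in either coordinate, with $j_*=\infty$ if there is none.

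When $j_*$ is finite, suppose it is attained in the first coordinate at $j=-j_*$; the other cases are symmetric. Lemma A.1(d) gives a rectangle $\mathcal B=[0,u_1]\times[0,v_0]$ with
$$u_1=\theta(-j_*-1),\qquad v_0\le\theta(1-j_*)+e^{-M},\qquad P(\mathcal B)\ge(1-e^{-M})u_1.$$

**Case 1:** $j_*\le M+1$. Take $\ell=\ell_0$, and let $\mathcal B'$ be the union of the grid cells meeting $\mathcal B$. Since $\theta(1)<0.74$, small $\eta$ and large $n$ give $Q(\mathcal B')\le0.8u_1$ and $P(\mathcal B')\ge0.95u_1$. Using $w=1.1$ on $\mathcal B'$ and $w=1$ elsewhere shows that
$$\int_{\mathcal R_z}\psi^{\rm lo}(f^z)\ge u_1/100.$$
Thus (A.1) and (A.7) give $T\ge c'n-C'\log^2n$.

**Case 2:** $j_*>M+1$. If $j_*$ is finite, then $v_0\le2e^{-M}$. Use $w=e^M$ on $\mathcal B$ and $w=1$ elsewhere in (1). This gives $I_n\ge Mu_1/2$. So, whether or not $j_*$ is finite,
$$e^{-j_*}\le C\sqrt\eta\,I_n.$$

Put $x_*=\min\{j_*,\log(n/(2C_0\log n))\}$. At least $1/\eta$ integers $\ell$ satisfy $x_*-4\le\ell\eta\le x_*-2$. Each point lies in at most two of the shells $\mathcal S_{\ell+1}\setminus\mathcal S_{\ell-1}$. We can therefore fix one such $\ell$ with
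$$\int_{\mathcal S_{\ell+1}\setminus\mathcal S_{\ell-1}}\psi_n(f)\le2\eta I_n.\tag{A.8}$$
Both the number of outer observations and $nQ(\mathcal S_{\ell+1}^c)$ are at most
$$m_*:=C\sqrt\eta\,nI_n+C'\log n.$$

Every admissible bin is assigned to some $W_j$ with $|j|<j_*$. Lemma A.1(a)–(c) bounds the sum of the row gaps by
$$C\eta\sum_{|j|<j_*}e^{-|j|}D(W_j)\le C\eta M\int h\le C\sqrt\eta\,I_n.$$
The column gaps obey the same bound. Hence (A.2) gives
$$G_\ell\ge n\int_{\mathcal S_{\ell-1}}\psi_n(f)-C\sqrt\eta\,nI_n-C'\log^2n.\tag{A.9}$$

It remains to recover the information outside $\mathcal S_{\ell+1}$. The displacement $|R_i-S_i|$ is at most the number of observations discordant with observation $i$. Given $(U_i,V_i)$, that number is binomial. By Lemma A.1(e), its mean is at most $2n/f_i$, where $f_i=f(U_i,V_i)$.

With probability $1-O(n^{-A-1})$, Bernstein's inequality gives $1+|R_i-S_i|\le4n/f_i+C'\log n$ for all $i$. Consequently,
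$$\log\frac n{1+|R_i-S_i|}\ge(1-\eta)\log_+(f_i\wedge n)-\log8.$$
The left side is also nonnegative. By admissibility, every observation outside $\mathcal S_{\ell+1}$ is outer. Apply (A.6) and the inequality $\psi_n(x)\le x\log_+(x\wedge n)+1$. The outer sum in (2) is then at least
$$n\int_{\mathcal S_{\ell+1}^c}\psi_n(f)-2\eta nI_n-(\kappa+\log8+1)m_*.$$
Adding (A.9) and using (A.8),
$$T\ge\{1-C\sqrt\eta\log(1/\eta)\}\,nI_n-C'\log^2n.$$
This proves the theorem under (C1).

Now assume (C2). Regard $g$ as a monotone function of $u$, and put $\sigma^2=\operatorname{var}g(U)$. With $y=F_Y^{-1}(v)$,
$$\frac1{f(u,v)}=\int_0^1\frac{q(y-g(u'))}{q(y-g(u))}\,du'.$$
The bounds on the derivatives of $\log q$ imply $c\le f\le C$ and
$$|f(u,v)-f(u',v)|\le C|g(u)-g(u')|,\qquad |f-1|+|\partial_yf|\le C\,E|g(u)-g(U)|.$$
Two translates of $q$ at distance $s\le2B$ have total variation distance at least $cs$, and hence Hellinger distance at least $cs$. It follows that $I_n\ge\int h\ge c\sigma^2$.

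A row bin has gap at most $C|\Delta|(\operatorname{osc}_\Delta g)^2$. Squared oscillations of a monotone function are superadditive. Averaging as in Lemma A.1(c) gives
$$e^{-|j|}(\operatorname{osc}_{W_j}g)^2\le C\int_{\theta(j-2)}^{\theta(j+2)}(g-Eg)^2.$$
The row gaps therefore sum to at most $C\eta\sigma^2$.

Fix $R>B$. For small $\eta$, a column bin meeting $\{|y|\le R\}$ has $y$-length at most $C_R\eta$. These bins contribute at most $C_R\eta^2\sigma^2$, and the others at most $C\sigma^2P(|e|>R-B)$. Choosing $R$ large and then $\eta$ small gives $\gamma_{\ell_0}\le\varepsilon I_n/4$. Finally, $n\int_{\mathcal S_{\ell_0-1}^c}\psi_n(f)\le C'\log n$. Now (A.2) and (A.7) finish the proof. $\square$

**Proof of Theorem 3.3** For (i), apply Theorem 3.2 with $\varepsilon/4$ and $A+1$, take $\eta<\varepsilon/12$, and use a union bound. Part (ii) follows from Theorem 3.1 and Markov's inequality, since $(1-\eta)(1+3\eta)>1$. Part (iii) follows from (i) and (ii). $\square$

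**Proof of Theorem 3.4** Put $g=f\wedge n$, and write $P=gQ+P'$, where $P'$ has mass $\pi$. Then $I_n=\int\psi(g)\,dQ+\pi\log n$, so $n\pi\le t/\log n$.

Let $J$ be the set of observations drawn from the component $P'$, let $k=|J|$, and put
$$\Xi=\sum_{i\notin J}\log g(X_i,Y_i)+k(\log n+3).$$
We have $E\Xi=nI_n+2n\pi$. Since $x\log^2x\le C(1+\log_+x)\psi(x)$, we also have $\operatorname{var}\Xi\le CnI_n\log n$. With $y=(1-\varepsilon/2)t$, Chebyshev's inequality gives
$$P(\Xi>y)\le C\log n/(\varepsilon^2t).$$

We may assume that the test $\Phi$ is symmetric in the observations. Fix values $(x_i,y_i)_{i\in J}$, and consider the product law with marginals
$$\Big(1-\frac kn\Big)P_X+\frac1n\sum_{i\in J}\delta_{x_i},\qquad \Big(1-\frac kn\Big)P_Y+\frac1n\sum_{i\in J}\delta_{y_i}.$$
Consider the event that each of the $k$ labelled pairs is drawn once, and that all other observations use both background components. Its probability is
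$$\frac{n!}{(n-k)!}\,n^{-2k}\Big(1-\frac kn\Big)^{2(n-k)}\ge(ne^3)^{-k}.$$
The level condition therefore implies
$$\int\Phi\big((x_i,y_i)_{i\in J},\cdot\big)\,dQ^{n-k}\le e^{-t}(ne^3)^k.$$
On $\{\Xi\le y\}$ we have $\prod_{i\notin J}g(X_i,Y_i)\le e^y(ne^3)^{-k}$. Integrating and summing over $J$,
$$E_P(\Phi;\Xi\le y)\le e^{y-t}(1+\pi)^n\le e^{-\varepsilon t/4}.$$
The two bounds prove the claim. When $\pi=0$, only the null law $Q$ was used. $\square$

**Proof of Corollary 3.1** Theorem 3.4 forces $nI_n\ge(1-\varepsilon/4)t$. Since $I_n$ is nondecreasing in $n$, the sample size $n'=\lceil(1+\varepsilon)n\rceil$ satisfies $n'I_{n'}\ge(1+\varepsilon/2)t$. Apply Theorem 3.2 with $\varepsilon/8$ and small $\eta$. $\square$

**Proof of Theorem 3.5** Let $L\le L_n:=\lfloor\log n/(8\log16)\rfloor$ and $d=L^2$. For $1\le a\le L$, put $u_a=16^{-a}$ and
$$e_a(u)=\frac{1\{u\le u_a\}-u_a}{\sqrt{u_a(1-u_a)}}.$$
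For bounded coefficients $\xi_{ab}\ge n^{-1/8}$, define
$$f_\xi(u,v)=1+n^{-1/2}\sum_{a,b}\xi_{ab}e_a(u)e_b(v).$$
The marginals are uniform, and $\|f_\xi-1\|_\infty=O(L^2n^{-3/8})$. Each adjacent $2\times2$ minor of this step function equals its mixed difference, which is at least $n^{-5/8}$, plus $O(L^4n^{-3/4})$. Hence $f_\xi$ is TP2.

The inner products satisfy $0\le\langle e_a,e_{a'}\rangle\le4^{-|a-a'|}$. So the Gram matrix $\Gamma$ of the products $e_a\otimes e_b$ has nonnegative entries, row sums at most $3$, and eigenvalues at least $1/9$. Moreover,
$$nI(f_\xi)=(1/2+o(1))\,\xi^T\Gamma\xi.$$

(i) We use a packing argument of the kind familiar from coding theory. Take $L=\lfloor\sqrt{\beta t}\rfloor$, with $\beta=\beta(B)>0$ small, and put $\delta=\beta/20$. The Varshamov–Gilbert bound gives at least $e^{d/8}$ vectors in $\{1,2\}^d$ at mutual Hamming distance at least $d/4$. Among them, some $N\ge e^{d/8}/(12d+1)$ have values of $\xi^T\Gamma\xi$ within one of each other.

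Rescale these by a common factor so that $nI(f_\xi)=(1+2\delta+o(1))t$. Their $n$-sample Hellinger affinities are then at most $e^{-ct}$, with $c$ absolute. Since $N\le2^d$, the maximum likelihood estimator $\hat\xi$ is correct with probability tending to one when $\beta$ is small.

Under $f_\xi$, the log likelihood ratio against $Q$ has mean $nI$ and variance $O(t)$. Suppose a test $\Phi$ had power bounded away from zero at all $N$ alternatives along a subsequence. Then
$$e^{-t}\ge\sum_\xi E_Q(\Phi;\hat\xi=\xi)\ge Ne^{-(1+2\delta+o(1))t}.$$
This is impossible, because $\log N\ge(\beta/8-o(1))t$.

(ii) We use the second moment method. Take $L=L_n$ and $\xi_{ab}=n^{-1/8}+\zeta_{ab}/2$, where the $\zeta_{ab}$ are independent Bernoulli variables with mean $\pi=\sqrt{t/(8d)}$. Let $\zeta'$ be an independent copy. The entries of $\Gamma\zeta'/4$ are at most one and sum to at most $\|\zeta'\|_1$. Using $e^x-1\le2x$ on $[0,1]$ twice, the mixture likelihood ratio has second moment at most
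$$Ee^{\zeta^T\Gamma\zeta'/4+o(1)}\le Ee^{2\pi\|\zeta'\|_1+o(1)}\le e^{4\pi^2d+o(1)}=e^{t/2+o(1)}.$$
By Cauchy–Schwarz, the average power is at most $e^{-t/4+o(1)}$. With prior probability tending to one, $\|\zeta\|_1\ge\pi d/2$, and then $nI(f_\xi)\ge c\sqrt t\log n$. $\square$

**Proof of Proposition 3.1** Take $a=n^{-1/4}$ and
$$f(u,v)=1+(1\{u\le a\}-a)(1\{v\le a\}-a).$$
This density is TP2 and has $I\asymp a^2$. Its total variation distance from $Q$ is at most $2a^2$. The sample can thus be coupled with a sample from $Q$ so that they differ in $k=O_P(\sqrt n)$ observations.

It follows that $\sqrt n\,\hat\tau=O_P(1)$. Its critical value diverges, by its nondegenerate normal null limit. This proves the claim for Kendall's $\tau$.

Let $N(r,s)=\#\{i:R_i\le r,S_i\le s\}$ and $\bar r=\min(r,n-r)$. Omitting terms with zero denominator, the RC-SIS utility satisfies
$$n\hat u^{RC}=\sum_i\frac{n^2\{N(R_i,S_i)-R_iS_i/n\}^2}{R_i(n-R_i)S_i(n-S_i)}.$$
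Changing $k$ observations changes each $N(r,s)$ by $O(k)$. By Bernstein's inequality for hypergeometric counts, with probability tending to one,
$$\{N(r,s)-rs/n\}^2\le C(\bar r\bar s\log n/n+\log^2n+k^2)\quad\text{for all }r,s.$$
By (A.4), $1+n\min(U_i,1-U_i)\le C\bar R_i\log n$ whenever $\bar R_i\ge1$, and likewise for $V_i$. Since $f\le2$, taking expectations gives $\sum_i(\bar R_i\bar S_i)^{-1}=O_P(\log^4n/n)$. Hence $n\hat u^{RC}=O_P(\log^4n)$.

Under independence, for $m<n$, the rank pairs $(1,1),\ldots,(m,m)$ all occur with probability at least $n^{-m}$. On this event $n\hat u^{RC}\ge m$. The critical value is therefore at least $t/\log n-1\gg\log^4n$. $\square$

**Proof of Theorem 3.6** Condition on the stratum labels. The $n_k$ observations in stratum $k$ are independent, with a mixture law $\bar P_k$. For any $z$ in the closed stratum, (C3) gives $|d\bar P_k/dP_z-1|\le C'/H$. This ratio has mean one. For each fixed $r>1$, its $n_k$-sample product $L_k$ therefore satisfies
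$$E_{P_z}L_k^r\le\exp(C_rn_k/H^2).\tag{A.10}$$

(i) Each $P_z$ is a product law. Let $T_{[k]}$ be the statistic in stratum $k$. Hölder's inequality, (A.10) with $r=1/\eta$, and Theorem 3.1 give
$$E\exp\Big\{(1-\eta)^2\sum_kT_{[k]}\Big\}\le\exp(C'n^{1/3}\log^2n).$$
Apply Markov's inequality and $(1-\eta)^2(1+3\eta)>1$.

(ii) Under (C3), the density of $P_z$ relative to its marginals changes by a factor at most $e^{3\Lambda|z-z'|}$ between $z$ and $z'$. With (C4), this makes $z\mapsto I(P_z)$ uniformly Lipschitz. Let $z_k$ maximize it on the closed stratum $k$.

Outside an event of probability smaller than every power of $n$, all $n_k$ are within a factor $1+o(1)$ of their means, which are of order $n^{2/3}$. Then (A.10) is bounded for $r=2$, and $I_{n_k}(P_z)=I(P_z)$. Apply Theorem 3.2 to each $P_{z_k}$ with a sufficiently large exponent, and transfer the result to $\bar P_k$ by Cauchy–Schwarz. With probability at least $1-n^{-A}$,
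$$\sum_kT_{[k]}\ge(1-\varepsilon/4)\,n\,E\min\{I(P_Z),c'\}-C'n^{1/3}\log^2n.$$
If $\sup_zI(P_z)\le c'$, the expectation equals $I(X_j;Y|Z)$. Otherwise it is bounded below by a positive constant, by the Lipschitz property. In both cases the sum exceeds $(1+3\eta)t$ for small $\eta$ and large $n$.

(iii) The log likelihood ratio against the stated null law has mean $nI(X_j;Y|Z)$. By (C4), its variance is $O(t)$. Splitting at $(1-\varepsilon/2)t$ bounds the power by $C'/(\varepsilon^2t)+e^{-\varepsilon t/2}$, which tends to zero. $\square$
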